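# Sharp Complexity Bounds for Functions with a Lipschitz Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case cost of approximating or optimizing a function with a Lipschitz matrix is a covering number of its domain. Volume estimates determine this number only for small tolerances. We show that on the cube, and on every $\ell_p$ ball with $p>2$, the value $\Phi$ of a convex program determines it for every matrix, dimension, and tolerance: the cost lies between $\Phi(\sqrt{\pi e/2}\,\epsilon)$ and $\Phi(\epsilon/6)$. The constant $\sqrt{\pi e/2}$ is optimal on the cube. Up to a factor of two, the lower bound also holds for adaptive randomized algorithms with gradient queries. The upper bound is attained by a ridge approximation whose dimension is logarithmic in the number of queries. With another universal constant, the same formula holds for Lipschitz conditions in $\ell_q$, $1\le q<2$, which extends Grothendieck's factorization theorem from norms to covering numbers. Finally, we characterize the symmetric convex domains whose cost is determined by enclosing ellipsoids.

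## 1. Introduction

The number of evaluations needed to approximate a Lipschitz function grows exponentially with the number of inputs [18]. Hokanson and Constantine [9] reduce this cost by replacing the Lipschitz constant with a matrix $L$. They identify the complexity of approximation and optimization on a domain $\mathcal D\subset\mathbb R^m$ with the covering number $N_\epsilon$ of $\mathcal D$ in the metric $\|L(x-y)\|_2$ [9, Thms. 2.3 and 2.4]. Comparing volumes, they obtain $N_\epsilon=O(\epsilon^{-\operatorname{rank}L})$.

The volume comparison requires an $\epsilon$-ball to fit inside $L\mathcal D$. This fails when $L$ is approximately low-rank, which is the case that matters for parameter reduction, and there [9, §2.4] estimates $N_\epsilon$ numerically. Singular values alone cannot fill the gap. On $[-1,1]^m$, the matrices $e_1e_1^\top$ and $\mathbf 1\mathbf 1^\top/m$ have the same singular values, but their covering numbers are $\lceil 1/\epsilon\rceil$ and $\lceil\sqrt m/\epsilon\rceil$. Here we show that the singular values of an optimally *rescaled* matrix determine the complexity at every tolerance.

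### 1.1. Definition

Let $2<p\le\infty$ and $1\le q\le2$. Except in Section 5, $\mathcal D$ is the unit ball $B_p^m$ of $\ell_p^m$. For a nonzero $L\in\mathbb R^{n\times m}$, define
$$\mathcal L_q(\mathcal D,L)=\{f:\mathcal D\to\mathbb R:\ |f(x)-f(y)|\le\|L(x-y)\|_q\}.$$
Let $N_\epsilon=N_\epsilon(L;p,q)$ be the least number of balls $\{x:\|L(x-x_j)\|_q\le\epsilon\}$, with $x_j\in\mathcal D$, that cover $\mathcal D$. The class of [9] has $q=2$, and its test problems have $p=\infty$. A box or zonotope $B[-1,1]^m$ is handled by replacing $L$ with $LB$. Deleting zero rows and columns of $L$ does not change $N_\epsilon$, so we assume there are none.

Put $\alpha=\frac12-\frac1p$ and $\beta=\frac1q-\frac12$. *Weights* are positive vectors $w\in\mathbb R^m$ and $\omega\in\mathbb R^n$, each with sum one. Write $W=\operatorname{diag}w$ and $\Omega=\operatorname{diag}\omega$. Hölder's inequality gives
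$$\|W^\alpha x\|_2\le\|x\|_p,\qquad \|\Omega^\beta y\|_q\le\|y\|_2.\tag{1.1}$$
With $\sigma_1\ge\sigma_2\ge\cdots$ denoting singular values, define
$$\Phi(r)=\min_{w,\omega}\ \prod_i\max\Big\{1,\frac{\sigma_i(A)}r\Big\},\qquad A=\Omega^{-\beta}LW^{-\alpha}.\tag{1.2}$$
When $q=2$, the vector $\omega$ plays no role and we fix it. The minimum is attained because
$$\sigma_1(A)\ge|L_{lj}|\,\omega_l^{-\beta}w_j^{-\alpha}\quad\text{for all } l,j.\tag{1.3}$$
For $r<r'$ we have $\Phi(r')\le\Phi(r)\le(r'/r)^m\Phi(r')$, so $\Phi$ is continuous. If also $\Phi(r')>1$, then $\Phi(r)\ge(r'/r)\Phi(r')$.

### 1.2. Covering Number Estimate

Define the constants
$$\kappa_p=\frac{\sqrt{2\pi e}}{2\,\Gamma(1+1/p)\,(pe)^{1/p}},\qquad \kappa_\infty=\sqrt{\frac{\pi e}2}\approx2.07,\qquad \gamma=\begin{cases}\kappa_\infty,&q=2,\\ 11,&q<2.\end{cases}$$
The following theorem is our main result.

**Theorem 1.1.** *For all $2<p\le\infty$, $1\le q\le 2$, $L\in\mathbb R^{n\times m}$, and $\epsilon>0$,*
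$$\Phi(\gamma\epsilon)\le N_\epsilon\le\Phi(\epsilon/6).\tag{1.4}$$
*If $q=2$, then for each $\lambda>1$ there is a constant $C_\lambda$, depending only on $\lambda$, such that*
$$C_\lambda^{-1}\,\Phi(\lambda\kappa_p\epsilon)\le N_\epsilon\le C_\lambda\,\Phi(\epsilon/\lambda).\tag{1.5}$$
*For each $p$ and each $\lambda<1$, neither inequality in (1.5) holds with a constant independent of $m$, $L$, and $\epsilon$. In particular, $\gamma=\sqrt{\pi e/2}$ is optimal in (1.4) for $p=\infty$, $q=2$.*

### 1.3. Comparison to Earlier Bounds

Estimates at every scale are known for ellipsoids [6, 8] and for large classes of diagonal matrices [7, 17]. For a general matrix, Ball's volume inequality for zonotopes [2] treats the limit $\epsilon\to0$ when $q=2$. At the opposite end, Grothendieck's factorization theorem (see [14]) treats covers by a single ball. It says that $\|L\|_{\infty\to1}$ and $\|L\|_{\infty\to2}$ are comparable to the corresponding values of $\min\sigma_1(A)$. Theorem 1.1 covers all scales between these two.

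Volumes of projections were compared with other operator quantities by Pajor and Tomczak-Jaegermann [13]. Neykov [10] uses semidefinite programs for Kolmogorov widths to obtain estimators over bodies with bounded type-2 constant, a class that excludes high-dimensional cubes.

The closest algorithmic work is Nikolov's rounding of enclosing ellipsoids to simplices [11], which we adapt in Section 5. Combined with Ball's inequality and the little Grothendieck theorem, that argument gives the Euclidean lower bound on the cube with constant $\pi e/2$, the square of the optimal value. To our knowledge, the optimal constants and the estimate for general matrices with $q<2$ are new.

Our lower bounds use Barthe's transport maps [4]. For $q<2$ they also use Gaussian truncation, as in a classical proof of Grothendieck's inequality. The new step is Lemma 2.4, which averages changes of variables over subspaces of different dimensions.

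### 1.4. Applications of the Estimate

Section 2 proves Theorem 1.1 and derives the query complexity. Section 3 shows that (1.2) is a convex program. Section 4 uses its solution for parameter reduction, and Section 5 treats general symmetric convex domains.

## 2. Algorithm Complexity

We first cover an ellipsoid, which gives the upper bounds. We then use the optimality conditions of (1.2) to construct a distribution on $\mathcal D$ under which every ball has small probability.

### 2.1. Covering an Ellipsoid

We use two classical facts, in which $c$ is universal.

- A ball of radius $R>1$ in $\mathbb R^d$ is covered by at most $cd^{5/2}R^d$ unit balls [15].
- A convex body $K\subset\mathbb R^d$ is covered by at most $cd^2\operatorname{vol}(K+B)/\operatorname{vol}(B)$ translates of a symmetric convex body $B$ [16].

The next lemma is a version of the estimates in [6, 8]. We include the proof because it supplies our design.

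**Lemma 2.1.** *Let $E$ be an ellipsoid with semiaxes $\sigma_i$. It can be covered by Euclidean balls of radius $\epsilon$ whose number is at most*

*(a) $\prod_i\max\{1,6\sigma_i/\epsilon\}$;*

*(b) $C_\lambda\prod_i\max\{1,\lambda\sigma_i/\epsilon\}$, for any $\lambda>1$.*

*Proof.* (a) Let $r=\epsilon/\sqrt2$, and suppose exactly $h$ semiaxes exceed $r$. If $h=0$, one ball suffices. Otherwise let $E_h$ be the projection of $E$ onto these axes, and tile their span by cubes of side $2r/\sqrt h$. Each point of $E$ is within $\sqrt{r^2+r^2}=\epsilon$ of the center of a cube meeting $E_h$.

The centered cube $Q$ lies in $E_h$. Hence the number of cubes meeting $E_h$, averaged over translates of the tiling, is
$$\frac{\operatorname{vol}(E_h+Q)}{\operatorname{vol}Q}\le\frac{2^h\operatorname{vol}E_h}{(2r/\sqrt h)^h}\le\prod_{i\le h}\frac{2\sqrt{\pi e}\,\sigma_i}{\epsilon}.$$
Here we used $\operatorname{vol}B_2^h\le(2\pi e/h)^{h/2}$. Finally, $2\sqrt{\pi e}<6$.

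(b) Choose $\theta=1+\delta\in(1,2)$ with $\theta^3\le\lambda$, and an integer $J$ with $\theta^J\ge1/\delta$. Group the semiaxes according to the $J+2$ intervals
$$[0,1],\ (1,\theta],\ \dots,\ (\theta^{J-1},\theta^J],\ (\theta^J,\infty).$$
Let $E_0,\dots,E_{J+1}$ be the corresponding sections of $E$.

One unit ball covers $E_0$. Any other section, of dimension $d\ge1$, needs at most $cd^{5/2}\prod\theta\sigma_i\le C\prod\theta^2\sigma_i$ unit balls, where the products run over its axes and $C$ depends only on $\delta$. For the middle sections this is the first fact above. For the last it is the second fact, since the unit ball lies in $\delta E_{J+1}$.

Each point of $E$ lies in a product $\prod_b s_bE_b$ with $\|s\|_2\le1$. Round each $s_b$ up to a multiple of $\delta/\sqrt{J+2}$. Then $\|s\|_2\le\theta$, and the number of possible $s$ depends only on $\lambda$. For each $s$, the product of the rescaled covers is a cover of radius $\theta$. Thus $C_\lambda\prod_i\max\{1,\theta^2\sigma_i\}$ balls of radius $\theta$ cover $E$. Apply this to $(\theta/\epsilon)E$. ∎

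### 2.2. Balanced Weights

At a solution of (1.2), many singular values may equal $r$. The optimality conditions count the corresponding directions fractionally.

**Lemma 2.2.** *Suppose $\Phi(r)>1$. There are weights, a singular value decomposition $A=\sum_i\sigma_iu_iv_i^\top$, and numbers $t_i\in[0,1]$, with $t_i=1$ if $\sigma_i>r$ and $t_i=0$ if $\sigma_i<r$, such that $k=\sum_it_i\ge1$ and*
$$\sum_it_i(v_i)_j^2=kw_j\quad\text{for all } j,\qquad\text{and, if } q<2,\quad\sum_it_i(u_i)_l^2=k\omega_l\quad\text{for all } l.\tag{2.1}$$

*Proof.* For an integer $\nu\ge1$, minimize over the weights the smooth function
$$F_\nu=\frac1{2\nu}\log\det\big(I+(A^\top A/r^2)^\nu\big).$$
We have $F_\nu\ge\log(\sigma_1/r)$, and at uniform weights $F_\nu$ is bounded independently of $\nu$. By (1.3), minimizers exist and lie in a fixed compact set of positive weights.

Put $t_i=(\sigma_i/r)^{2\nu}/(1+(\sigma_i/r)^{2\nu})$. Differentiation gives
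$$\frac{\partial F_\nu}{\partial\log w_j}=-\alpha\sum_it_i(v_i)_j^2,\qquad\frac{\partial F_\nu}{\partial\log\omega_l}=-\beta\sum_it_i(u_i)_l^2.$$
At a minimizer these vectors are proportional to $w$ and $\omega$. Summing their entries identifies the multipliers and gives (2.1).

Now let $\nu\to\infty$ along a subsequence on which the weights, the singular vectors, and the $t_i$ converge. The limit satisfies (2.1) and the stated conditions on $t_i$. Since $\Phi(r)>1$, it has $\sigma_1>r$, so $k\ge1$. ∎

Fix these objects. Let $\mathcal I=\{i:t_i>0\}$, and let $U$ and $V$ have columns $u_i$ and $v_i$ for $i\in\mathcal I$. Since $t_i\log(\sigma_i/r)=\log\max\{1,\sigma_i/r\}$ on $\mathcal I$, every $s>0$ satisfies
$$\sum_{i\in\mathcal I}t_i\log\frac{\sigma_i}s\ge\log\Phi(r)+k\log\frac rs.\tag{2.2}$$
Let $z\in\mathbb R^{\mathcal I}$ have independent centered Gaussian coordinates of variances $t_i/k$, and put $g=W^{-1/2}Vz$. By (2.1), each $g_j$ is a standard Gaussian. Moreover,
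$$\sum_jw_jg_j^2=\|z\|_2^2.\tag{2.3}$$

### 2.3. Change of Variables

The following determinant estimate is standard in this setting [2, 4].

**Lemma 2.3.** *Let $Q$ have orthonormal columns, and let $\psi(x)=(\psi_j(x_j))_j$, where each $\psi_j$ is $C^1$ with $\psi_j'>0$. For any fixed $\xi$, the map $x\mapsto Q^\top\psi(Qx+\xi)$ is injective. Its Jacobian determinant is at least $\prod_j(\psi_j')^{\sum_iQ_{ji}^2}$, with the derivatives evaluated at $Qx+\xi$.*

*Proof.* The Jacobian $Q^\top\operatorname{diag}(\psi_j')Q$ is positive definite, so the map is strictly monotone and hence injective. By the Cauchy–Binet formula, its determinant is $\sum_B(\det Q_B)^2\prod_{j\in B}\psi_j'$, where $Q_B$ runs over the maximal square submatrices. The coefficients $(\det Q_B)^2$ sum to one, and those with $j\in B$ sum to $\sum_iQ_{ji}^2$. Apply the weighted arithmetic–geometric mean inequality. ∎

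For $\tau\in(0,1)$, let $S_\tau=\{i:t_i>\tau\}$. Each index $i$ belongs to $S_\tau$ for a set of $\tau$ of measure $t_i$. Averaging over $\tau$ therefore produces the fractional counts of Lemma 2.2.

**Lemma 2.4.** *Let $G:\mathbb R^{\mathcal I}\to\mathbb R^{\mathcal I}$ be $C^1$. Suppose that for each $S=S_\tau$, with the coordinates outside $S$ fixed, the map $z_S\mapsto G_S(z)$ is injective and has Jacobian determinant $J_\tau(z)>0$. Then*
$$\mathbb E\,e^{\Lambda(z)}\le1,\qquad\text{where}\quad\Lambda(z)=\int_0^1\log J_\tau(z)\,d\tau+\frac k2\big(\|z\|_2^2-\|G(z)\|_2^2\big).$$

*Proof.* Let $\varphi_S$ be the density of $z_S$, and put $Y_\tau=J_\tau\,\varphi_S(G_S(z))/\varphi_S(z_S)$. Conditioning on the other coordinates and changing variables gives $\mathbb EY_\tau\le1$. Also
$$\log Y_\tau=\log J_\tau+\sum_{i\in S_\tau}\frac k{2t_i}\big(z_i^2-G_i(z)^2\big),$$
so $\Lambda=\int_0^1\log Y_\tau\,d\tau$. Jensen's inequality gives $e^\Lambda\le\int_0^1Y_\tau\,d\tau$. Take expectations. ∎

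### 2.4. A Hard Distribution

We now pass the correlated Gaussian vector $g$ through a bounded increasing function. Scalar functions act on vectors entrywise.

**Proposition 2.5.** *For each $\epsilon>0$ there is a probability measure $\mu$ on $\mathcal D$ such that*
$$\mu\{x:\|Lx-y\|_q\le\epsilon\}\le1/\Phi(\gamma\epsilon)\qquad\text{for all } y\in\mathbb R^n.$$

*Proof.* Let $r=\gamma\epsilon$. We may assume $\Phi(r)>1$ and use the notation of Section 2.2.

**The case $q=2$.** Let $T$ be any $C^1$ function with $T'>0$, and set $X=W^{1/p}T(g)$. Then $LX=AW^{1/2}T(W^{-1/2}Vz)$. For $s>0$, define
$$G(z)=s^{-1}U^\top(LX-y).$$
Since $u_i^\top A=\sigma_iv_i^\top$, Lemma 2.3 with $\psi_j(x)=\sqrt{w_j}\,T(x/\sqrt{w_j})$ gives the injectivity required by Lemma 2.4. It also gives
$$\log J_\tau\ge\sum_{i\in S_\tau}\Big(\log\frac{\sigma_i}s+\sum_j(v_i)_j^2\log T'(g_j)\Big).$$
Integrate over $\tau$ and use (2.1)–(2.3):
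$$\Lambda\ge\log\Phi(r)+k\log\frac rs+k\sum_jw_j\Big(\log T'(g_j)+\frac{g_j^2}2\Big)-\frac{k\|LX-y\|_2^2}{2s^2}.\tag{2.4}$$

Choose $T$ odd with $T'(x)=\sqrt{2/\pi}\,e^{-x^2/2}$. Then $|T|<1$, so $X\in\mathcal D$. Take $s=\epsilon$. On the event $\|LX-y\|_2\le\epsilon$, inequality (2.4) gives
$$\Lambda\ge\log\Phi(r)+k\log\frac r{\kappa_\infty\epsilon}=\log\Phi(r).$$
By Lemma 2.4, this event has probability at most $1/\Phi(r)$. Let $\mu$ be the law of $X$.

**The case $q<2$.** Choose $T$ odd with $T'(x)=\exp(-\frac12(|x|-2)_+^2)$. Then
$$e^{-x^2/2}\le T'(x)\le1,\qquad|T|<b:=2+\sqrt{\pi/2}<3.26,\qquad|T(x)-x|\le\tfrac16(|x|-2)_+^3.$$
Set
$$X=b^{-1}W^{1/p}T(g)\in\mathcal D,\qquad\eta=W^{1/2}T(g),\qquad\rho=\eta-Vz.$$
Each $g_j$ is a standard Gaussian, and $(x+2)^2/2\ge4x$. Therefore
$$\mathbb E\|\rho\|_2^2=\sum_jw_j\,\mathbb E\big(T(g_j)-g_j\big)^2\le\frac2{36\sqrt{2\pi}}\int_0^\infty x^6e^{-4x}\,dx<10^{-3}.$$
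The event $\mathcal E=\{\|\rho\|_2\le0.1\}$ thus has probability at least $0.9$. Let $\mu$ be the law of $X$ conditioned on $\mathcal E$.

We keep the nonlinearity only in the directions $H=\{i:\sigma_i>r\}$. Define $c\in\mathbb R^{\mathcal I}$ by
$$c_i=\sigma_iv_i^\top\eta\quad(i\in H),\qquad c_i=\sigma_iz_i\quad(i\in\mathcal I\setminus H).$$
Then $A\eta-Uc=\sum_{i\notin H}\sigma_i(v_i^\top\rho)u_i$, which has Euclidean norm at most $r\|\rho\|_2$. Put
$$s=0.4\,r,\qquad a=s^{-1}\Omega^{-1/q}(\Omega^\beta Uc-by).$$
Since $bLX=\Omega^\beta A\eta$, inequality (1.1) gives
$$\sum_l\omega_l|a_l|\le\Big(\sum_l\omega_l|a_l|^q\Big)^{1/q}\le\frac{b\|LX-y\|_q+r\|\rho\|_2}s.\tag{2.5}$$

Let $\Theta$ be the increasing map that transports the density $\frac12e^{-|x|}$ to the standard Gaussian density. It is $C^1$ and satisfies
$$\log\Theta'(x)=\tfrac12\log\tfrac\pi2-|x|+\tfrac12\Theta(x)^2.$$
Define $G(z)=U^\top\Omega^{1/2}\Theta(a)$, so that $\|G\|_2^2\le\sum_l\omega_l\Theta(a_l)^2$.

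Fix $S=S_\tau$ and the coordinates of $z$ outside $S$. Since $H\subset S$, this also fixes the coordinates of $c$ outside $S$. The map $z_S\mapsto G_S$ is therefore the composition of two maps.

- The map $z_S\mapsto c_S$ is block triangular, and Lemma 2.3 applies to its block $z_H\mapsto c_H$. So it is injective. Since $T'\le1$ and $\sum_{i\in H}(v_i)_j^2\le kw_j$, its Jacobian determinant is at least
$$\prod_{i\in S}\sigma_i\prod_jT'(g_j)^{kw_j}\ge e^{-k\|z\|_2^2/2}\prod_{i\in S}\sigma_i.$$
- The map $c_S\mapsto G_S$ has the form in Lemma 2.3 with $\psi_l'=\Theta'(a_l)/s$, because $\beta-1/q=-1/2$. So it is injective, with Jacobian determinant at least
$$s^{-|S|}\prod_l\Theta'(a_l)^{\sum_{i\in S}(u_i)_l^2}.$$

Multiply these bounds, take logarithms, and integrate over $\tau$ using (2.1) and (2.2). The quadratic terms cancel those in $\Lambda$, leaving
$$\Lambda\ge\log\Phi(r)+k\Big(\log\frac rs+\frac12\log\frac\pi2-\sum_l\omega_l|a_l|\Big).$$
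On $\mathcal E\cap\{\|LX-y\|_q\le\epsilon\}$, the right side of (2.5) is at most $(3.26/11+0.1)/0.4<1$. By Lemma 2.4 and $k\ge1$, this event has probability at most
$$\frac{(0.4\,e\sqrt{2/\pi})^k}{\Phi(r)}\le\frac{0.87}{\Phi(r)}.$$
Dividing by $\mathbb P(\mathcal E)\ge0.9$ completes the proof. ∎

### 2.5. Covering Number

The two constructions combine to give the main theorem.

*Proof of Theorem 1.1.* **Upper bounds.** For any weights, let $L'=\Omega^{-\beta}L$. By (1.1), $L'\mathcal D\subset AB_2^m$ and $\|Lx\|_q\le\|L'x\|_2$. Cover the ellipsoid $AB_2^m$ using Lemma 2.1. Then move each center to its nearest point in the convex set $L'\mathcal D$, which does not increase its distance to any point of that set. Weights optimal for $r=\epsilon/6$ and for $r=\epsilon/\lambda$ give the two upper bounds.

**Lower bounds.** Proposition 2.5 gives the lower bound in (1.4), and hence that in (1.5) for $p=\infty$.

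Suppose $p<\infty$ and $q=2$. Let $r=\lambda\kappa_p\epsilon$; we may assume $\Phi(r)>1$. The derivation of (2.4) is valid for this $r$. Let $T$ transport the standard Gaussian density to $e^{-|x|^p/p}/Z_p$, where $Z_p=2p^{1/p}\Gamma(1+1/p)$. Then
$$\sum_jw_j\Big(\log T'(g_j)+\frac{g_j^2}2\Big)=\log\frac{Z_p}{\sqrt{2\pi}}+\frac{\|X\|_p^p}p.$$
We have $Z_p/\sqrt{2\pi e}=e^{-1/p}/\kappa_p$, and $(1-R^p)/p\le1-R$ for $R>0$. So (2.4) and Lemma 2.4 give
$$\mathbb P\big(\|LX-y\|_2\le s,\ \|X\|_p\ge R\big)\le\frac{(\kappa_p\,s\,e^{1-R}/r)^k}{\Phi(r)}.$$
The set $\lambda R\mathcal D$ is covered by $N_\epsilon$ balls of radius $s=\lambda R\epsilon$. Since $Re^{1-R}\le1$ and $k\ge1$,
$$\mathbb P\big(R\le\|X\|_p<\lambda R\big)\le N_\epsilon\,Re^{1-R}/\Phi(r).$$
As $X\ne0$ almost surely, summing over $R=\lambda^j$, $j\in\mathbb Z$, gives $\Phi(r)\le N_\epsilon\sum_j\lambda^je^{1-\lambda^j}$. This series converges.

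**Optimality.** Take $q=2$ and $L=I_m$. The arithmetic–geometric mean inequality gives $\Phi(r)\ge(m^\alpha/r)^m$. Suppose the lower bound in (1.5) holds with some $\lambda>0$ and a constant $C$. Letting $\epsilon\to0$ in the second covering fact of Section 2.1 gives
$$\Big(\frac{m^\alpha}{\lambda\kappa_p}\Big)^m\le Ccm^2\,\frac{\operatorname{vol}B_p^m}{\operatorname{vol}B_2^m}.$$
Recall that $\operatorname{vol}B_p^m=(2\Gamma(1+1/p))^m/\Gamma(1+m/p)$. By Stirling's formula, the $m$th root of the right side is asymptotic to $m^\alpha/\kappa_p$. Hence $\lambda\ge1$.

For the upper bound, let $\lambda<1$ and $\epsilon=\lambda m^\alpha$. Uniform weights show that $\Phi(\epsilon/\lambda)=1$. A uniform random point of $m^{-1/p}\{-1,1\}^m$ has mean squared distance at least $m^{-2/p}(m-N)$ from the span of any $N$ points. Hence $N_\epsilon\ge(1-\lambda^2)m$, which is unbounded. ∎

We do not claim that the constants $6$ and $11$ are optimal.

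### 2.6. Complexity Results

An algorithm chooses query points adaptively. A query may reveal any local information about $f$ at that point, such as its value and gradient.

#### 2.6.1. Approximation and Optimization

Approximation asks for $\tilde f$ with $\sup_{\mathcal D}|f-\tilde f|\le\epsilon$. Optimization asks for a queried point $x$ with $f(x)\ge\max f-\epsilon$.

Let $M^{\rm det}(\epsilon)$ be the least query budget with which a deterministic algorithm succeeds for every $f\in\mathcal L_q(\mathcal D,L)$. Define $M^{\rm ran}(\epsilon)$ likewise for randomized algorithms that succeed with probability at least $3/4$ for each $f$. Bakhvalov's averaging method [3] turns Proposition 2.5 into a bound on both.

**Theorem 2.6.** *For both approximation and optimization,*
$$\Phi(\gamma\epsilon)\le M^{\rm det}(\epsilon)\le\Phi(\epsilon/6),\qquad\tfrac12\Phi(\gamma\epsilon)\le M^{\rm ran}(\epsilon)\le\Phi(\epsilon/6).$$

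*Proof.* For the upper bounds, query the centers of an $\epsilon$-cover. Return the nearest-center approximation or the best center.

For the lower bounds, let $\epsilon'>\epsilon$ and draw $X$ from the measure of Proposition 2.5 at radius $\epsilon'$. Put $f_X(x)=(\epsilon'-\|L(x-X)\|_q)_+$. Both $f_X$ and $-f_X$ belong to the class.

Fix the algorithm's random seed, and consider its at most $M$ queries on the zero function. With probability at least $1-M/\Phi(\gamma\epsilon')$, all are farther than $\epsilon'$ from $X$. In that event $\pm f_X$ vanish near every query, so the algorithm gives the same output for both and fails for at least one.

Averaged over $X$, a random sign, and the seed, the failure probability is at least $\frac12(1-M/\Phi(\gamma\epsilon'))$. It must be zero in the deterministic case and at most $1/4$ in the randomized case. Let $\epsilon'\downarrow\epsilon$. ∎

#### 2.6.2. Integration

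The same quantity governs integration against the hardest known input distribution.

**Corollary 2.7.** *For every probability measure $\mu$ on $\mathcal D$, at most $\Phi(\epsilon/6)$ queries determine $\int f\,d\mu$ to within $\epsilon$. For some $\mu$, every deterministic algorithm needs at least $\frac12\Phi(3\gamma\epsilon)$ queries.*

*Proof.* For the upper bound, integrate the approximation. For the lower bound, take $\mu$ from Proposition 2.5 at radius $3\epsilon$, and suppose an algorithm uses fewer queries. Let $d(x)$ be the distance, in the metric $\|L\cdot\|_q$, to its queries on the zero function. Then $\mu\{d>3\epsilon\}>1/2$. The functions $\pm(d-\epsilon)_+$ vanish near those queries, and their integrals differ by more than $2\epsilon$. ∎

We do not claim this lower bound for the uniform measure, for which integration can be cheaper.

## 3. Computing the Bound

Although (1.2) involves singular values of a rescaled matrix, it is convex in suitable variables.

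**Proposition 3.1.** *The logarithm of the objective in (1.2) is convex in $(\log w,\log\omega)$. The constraints may be relaxed to $\sum_j w_j\le1$ and $\sum_l\omega_l\le1$, which are convex in these variables. For $q=2$,*
$$\begin{aligned}2\log\Phi(r)=\min_{P,\,d}\quad&-\log\det P\\ \text{subject to}\quad&0\prec P\preceq I,\qquad L^\top PL\preceq r^2\operatorname{diag}d,\qquad\|d\|_{1/(2\alpha)}\le1.\end{aligned}\tag{3.1}$$

*Proof.* The objective in (1.2) equals $\max_{j\ge0}r^{-j}\|\wedge^jA\|_2$. Each exterior power has the form $e^{D_1}(\wedge^jL)e^{D_2}$, where $D_1$ and $D_2$ are diagonal and linear in $(\log w,\log\omega)$. By the three-lines theorem, the logarithm of its norm is convex. Scaling up a weight vector does not increase the objective, which justifies the relaxation.

In (3.1), every feasible $d$ is positive, and we may scale it up so that $d=w^{2\alpha}$ for weights $w$. The matrix constraints then read $P^{-1}\succeq I$ and $P^{-1}\succeq AA^\top/r^2$. So the $i$th eigenvalue of $P^{-1}$ is at least $\max\{1,\sigma_i^2/r^2\}$. Equality holds for a suitable $P$ that is diagonal in an eigenbasis of $AA^\top$. ∎

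On the cube, the last constraint in (3.1) is $\sum_jd_j\le1$. Thus (3.1) is a determinant maximization problem with linear matrix inequalities of sizes $m$ and $n$.

Some gap between the two scales in (1.4) is unavoidable for an efficiently computable estimate, unless $\mathrm P=\mathrm{NP}$. For $p=\infty$ and $q=2$, the least $\epsilon$ with $N_\epsilon=1$ is $\|L\|_{\infty\to2}$. This norm is NP-hard to approximate within any factor smaller than $\sqrt{\pi/2}$ [5, Thm. 1.3].

## 4. Parameter Reduction

### 4.1. Building a Ridge Approximation

The optimal weights also identify an active subspace and a design of experiments.

**Corollary 4.1.** *Let $M\ge2$ be an integer, and choose $r$ with $\Phi(r)=M$. Let $v_i$ be the right singular vectors of an optimal $A$ in (1.2). There is a design of at most $M$ points from which every $f\in\mathcal L_q(\mathcal D,L)$ is approximated to within $6r$ by a ridge function of the variables*
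$$v_1^\top W^\alpha x,\ \dots,\ v_h^\top W^\alpha x,\qquad h\le\log_4M.$$
*Every deterministic algorithm with $M$ queries has worst-case error at least $r/\gamma$. For $q=2$, the ridge approximation is therefore within a factor $12.4$ of optimal.*

*Proof.* Use the grid of Lemma 2.1(a) with $\epsilon=6r$, and move its centers into $L'\mathcal D$ as in Section 2.5. Approximate $f(x)$ by the value at the design point of the cell containing $(u_i^\top L'x)_{i\le h}=(\sigma_iv_i^\top W^\alpha x)_{i\le h}$.

Each retained singular value exceeds $6r/\sqrt2>4r$, so $4^h\le\Phi(r)=M$. If $\epsilon'<r/\gamma$, then $\Phi(\gamma\epsilon')>M$, and Theorem 2.6 rules out error $\epsilon'$. ∎

This subspace generally differs from the leading eigenspace of $L$ used in [9, §4], which can be a poor choice. On $[-1,1]^{d+1}$, take $q=2$ and $L=\operatorname{diag}(2,\mathbf 1\mathbf 1^\top/d)$. The leading eigenvector is $e_1$, and every function of $x_1$ has error at least $\sqrt d$ for $f=d^{-1/2}\sum_{j>1}x_j$. In contrast, every $f$ in the class is within $2$ of $f(0,x_2,\dots,x_{d+1})$, which depends only on $\sum_{j>1}x_j$.

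### 4.2. Non-Euclidean Conditions

A sum $\sum_lf_l((Lx)_l)$ with 1-Lipschitz profiles belongs to $\mathcal L_1(\mathcal D,L)$. The next result shows that describing such functions by a Euclidean Lipschitz matrix costs only a constant factor in accuracy.

**Corollary 4.2.** *Let $q<2$ and $\epsilon>0$. There is a row rescaling $L'$ of $L$ such that*
$$\mathcal L_q(\mathcal D,L)\subset\mathcal L_2(\mathcal D,L')\qquad\text{and}\qquad N_{66\epsilon}(L';p,2)\le N_\epsilon(L;p,q).$$
*Moreover, with $p'$ and $q'$ the conjugate exponents, $N_{66\epsilon}(L^\top;q',p')\le N_\epsilon(L;p,q)$.*

*Proof.* Take $L'=\Omega^{-\beta}L$ with weights optimal for $r=11\epsilon$. The inclusion follows from (1.1). The upper-bound argument of Section 2.5 gives
$$N_{66\epsilon}(L';p,2)\le\Phi(11\epsilon)\le N_\epsilon(L;p,q).$$
Replacing $(L,p,q)$ by $(L^\top,q',p')$ exchanges $\alpha$ and $\beta$ and transposes $A$. This leaves $\Phi$ unchanged, so (1.4) gives the last claim. ∎

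The last inequality is duality of metric entropy for these spaces. Such duality was known when one of the two spaces is $K$-convex [1], a hypothesis that excludes $\ell_\infty\to\ell_1$. A recent preprint [12] shows that it fails for general pairs of spaces.

## 5. General Domains

Now let $\mathcal D\subset\mathbb R^m$ be any origin-symmetric convex body, and let $q=2$. The analogue of (3.1) is
$$\Phi_{\mathcal D}(r)=\min\big\{(\det P)^{-1/2}:\ 0\prec P\preceq I,\ \ y^\top Py\le r^2\text{ for all } y\in L\mathcal D\big\}.$$
Its accuracy is governed by the largest outer volume ratio of a linear image of $\mathcal D$:
$$\chi(\mathcal D)=\sup_{j,\,B}\Big(\frac{\operatorname{vol}E_B}{\operatorname{vol}B\mathcal D}\Big)^{1/j}.$$
Here $B:\mathbb R^m\to\mathbb R^j$ is linear and surjective, and $E_B$ is the smallest centered ellipsoid containing $B\mathcal D$. The lower bound below uses the sampling and Schur-concavity argument of [11].

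**Theorem 5.1.** *For all $L$ and $\epsilon>0$,*
$$\Phi_{\mathcal D}\big(\sqrt e\,\chi(\mathcal D)\,\epsilon\big)\le N_\epsilon\le\Phi_{\mathcal D}(\epsilon/6).$$
*Conversely, if $\Phi_{\mathcal D}(\lambda\epsilon)\le N_\epsilon$ for all $L$ and $\epsilon$, then $\lambda\ge\chi(\mathcal D)/2$.*

*Proof.* The upper bound is Lemma 2.1(a) for the optimal ellipsoid, with the centers moved into $L\mathcal D$.

For the lower bound, let $r=\sqrt e\,\chi(\mathcal D)\epsilon$ and assume $\Phi_{\mathcal D}(r)>1$. The program is strictly feasible, so its optimality conditions give
$$P^{-1}=\frac k{r^2}K+Y,\qquad k\ge0,\quad Y\succeq0,\quad Y(I-P)=0.$$
Here $K=\mathbb E\,yy^\top$ for a random $y\in L\mathcal D$ with $y^\top Py=r^2$.

Thus the spectrum of $kK/r^2$ consists of the $h\ge1$ eigenvalues of $P^{-1}$ that exceed one, whose product is $\Phi_{\mathcal D}(r)^2$, together with numbers $t_i\in[0,1]$. Multiplying by $P$ and taking traces gives $k=h+\sum_i t_i$. Let $j=\lfloor k\rfloor$.

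Write $\mathsf e_j$ for the elementary symmetric polynomial of degree $j$. Moving two fractional $t_i$ apart with their sum fixed does not increase $\mathsf e_{j-h}(t)$. Repeating this produces at least $j-h$ entries equal to one, so $\mathsf e_{j-h}(t)\ge1$.

For independent copies $y_1,\dots,y_j$ of $y$, the Cauchy–Binet formula now gives
$$\mathbb E\det(y_a^\top y_b)_{a,b\le j}=j!\,\mathsf e_j(\operatorname{spec}K)\ge\frac{j!}{k^j}\,r^{2j}\,\Phi_{\mathcal D}(r)^2\ge\Big(\frac{r^2}e\Big)^j\Phi_{\mathcal D}(r)^2.$$
The last step uses $(j+1)^j/j!=\prod_{i\le j}(1+1/i)^i\le e^j$.

Fix points $y_1,\dots,y_j$ attaining this lower bound, and let $\Pi$ be the orthogonal projection onto their span. By Hadamard's inequality, every centered ellipsoid in this span that contains them has volume at least $(r/\sqrt e)^j\Phi_{\mathcal D}(r)\operatorname{vol}B_2^j$. The definition of $\chi$ then gives
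$$\operatorname{vol}(\Pi L\mathcal D)\ge\Phi_{\mathcal D}(r)\operatorname{vol}(\epsilon B_2^j).$$
Projecting an $\epsilon$-cover shows that $N_\epsilon\ge\Phi_{\mathcal D}(r)$.

For the converse, take $L=B$. Feasibility of $P$ and the packing bound for a maximal $\epsilon$-separated set give
$$\frac{\operatorname{vol}E_B}{\operatorname{vol}(\lambda\epsilon B_2^j)}\le\Phi_{\mathcal D}(\lambda\epsilon)\le N_\epsilon\le\frac{\operatorname{vol}(B\mathcal D+\frac\epsilon2B_2^j)}{\operatorname{vol}(\frac\epsilon2B_2^j)}.$$
Multiply by $\epsilon^j$, let $\epsilon\to0$, and take the supremum over $B$. ∎

Hence $\Phi_{\mathcal D}$ determines the covering number with dimension-free constants on a family of domains exactly when $\chi$ is bounded on that family.
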